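# The Critical Dimension of Local Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonlinear filtering, the current state of a hidden Markov model is inferred from a stream of noisy observations. Standard particle filters need exponentially many samples in the number of coordinates. For lattice models, Rebeschini and van Handel showed that local filters avoid this cost when the interactions are weak. We determine when the restriction on the interactions can be removed, for discrete-time models whose sites are observed through an identifiable noisy channel. On lattices of dimension one or two, one local filter succeeds for *every* finite-range dynamics and at every noise level. It is fitted to simulations by minimizing a convex objective, and its error, averaged over sites and a fixed number of time steps, is bounded independently of the system size and the time horizon. In dimension three or more, we construct models on which every local filter has constant error, however large its radius and sample size. This failure requires tuning: in any dimension, our filter succeeds at most noise levels.

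## 1 Introduction

In filtering, a hidden process $X_t=(X_t^v)_{v\in V}$ is tracked from observations $Y_{1:t}$. When $V$ is a large subset of $\mathbb Z^d$, the usual targets are the marginals
$$\pi_t^v:=P(X_t^v\in\cdot\mid Y_{1:t}).$$
Even for these, the bootstrap particle filter needs exponentially many particles in $|V|$ (Bickel et al., 2008). The standard remedy is *localization*: each site is updated using only the new observations near it. Rebeschini and van Handel (2015a) asked whether local filters can beat the curse of dimensionality, and proved that they can under a high-temperature condition. That condition excludes strongly coupled and nearly deterministic dynamics, for which the question has remained open.

In this work, we answer the question for identifiable observation channels. The answer depends on $d$. Our filter approximates $\pi_t^v$ by a function of the observations $Y_W$ in a space-time window $W$ around $(v,t)$, chosen to minimize the expected forward KL divergence
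$$J(f):=\mathbb E\,\mathrm{KL}\big(\pi_t^v\,\big\|\,\mathrm{softmax}\,f(Y_W)\big).\tag{1}$$
This objective is convex in $f$ and can be minimized using simulations alone (Section 3). Its infimum is a conditional mutual information, which we bound without any contraction property of the dynamics. We prove three results.

- For $d\le2$, the averaged error tends to zero as the window and sample size grow, uniformly over $V$, time, the initial law and the dynamics (Theorem 1).
- For any $d$, the same holds on average over the noise level (Theorem 2).
- For $d\ge3$, no local filter has such a guarantee at a fixed noise level (Theorem 3).

The threshold comes from comparing two quantities. A cube of side $\ell$ receives $O(\ell^{d-1})$ nats per time step from its surroundings. The information in one time slice of its own observations fluctuates by order $\ell^{d/2}$. The first can dominate the second only if $d>2$.

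**Related work.** The closest results are the bounds for the block particle filter by Rebeschini and van Handel (2015a, 2014), which use Dobrushin-type comparison and need weak spatial interactions. The factored filter of Boyen and Koller (1998) is analyzed under mixing and an assumed bound on its projection error. Recent guarantees for transport ensemble filters have a finite horizon and dimension-dependent rates (Jorgensen et al., 2026). Golowich et al. (2023) replace mixing by observability, but their observability constant is typically exponentially small in $|V|$ for the models considered here.

Rebeschini and van Handel (2015b) showed that a non-identifiable channel can produce long-range dependence in the filter of a trivial hidden process. They also used entropy to obtain qualitative stability results for translation-invariant models, in continuous time and for a modified discrete-time filter.

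Several of our tools have precedents. Our information bound is a space-time version of their entropy argument and of that of Sharan et al. (2018). Revealing observations in random order and averaging over the noise level are standard in coding theory (Montanari, 2008). The comparison of surface terms with fluctuations is due to Imry and Ma (1975) and Aizenman and Wehr (1990), and Chatterjee (2018) made it quantitative for the planar random field Ising model by perturbing the disorder. Our counterexample uses additive masking from leakage-resilient cryptography (Ishai et al., 2003; Ajtai, 2011) and the H-tree layout from circuit design.

## 2 Background

### 2.1 Locally Interacting Hidden Markov Models

Let $V\subset\mathbb Z^d$ be finite, with distances measured in the supremum norm. The state $X_0\in\mathcal X^V$ has an arbitrary law. Given $X_{0:t-1}$, the coordinates $X_t^v$ are independent, and the law of $X_t^v$ depends only on the coordinates of $X_{t-1}$ within distance $r$ of $v$. These transition rules may vary with $v$ and $t$, and may be deterministic.

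Given the hidden process, the observations $Y_t^v\in\mathcal Y$, $t\ge1$, are independent with laws $g(X_t^v,\cdot)$. The sets $\mathcal X$ and $\mathcal Y$ are finite unless stated otherwise. We use the following conditions.

- **(C1)** There is $\gamma>0$ such that $\|\mu g-\mu'g\|_1\ge\gamma\|\mu-\mu'\|_1$ for all distributions $\mu,\mu'$ on $\mathcal X$.
- **(C2)** There are a distribution $\nu$ on $\mathcal Y$ and $c\ge1$ such that $\chi^2(\nu\,\|\,g(x,\cdot))\le c$ for all $x$.
- **(C3)** $I(X_t^v;X_{t-1})\le\kappa$ for all $v$ and $t$.

For finite alphabets, (C1) says that $g$ has full row rank, and (C2) says that some symbol is possible in every state. Both hold for a binary symmetric channel with any crossover probability in $(0,1/2)$, and for an erasure channel with any erasure probability in $(0,1)$. Condition (C3) is automatic, with $\kappa=\log|\mathcal X|$.

### 2.2 Local Filters

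A filter is **$L$-local** if its estimate $Q_t^v$ of $\pi_t^v$ is a function of the entire past $Y_{1:t-1}$, the current observations within distance $L$ of $v$, and independent randomness. It may know the model and use unlimited computation. The block particle filter with blocks of diameter at most $L$ is an example.

For an array $e(v,t)$, write
$$\langle e\rangle:=\frac1{L|V|}\sum_{t=s+1}^{s+L}\sum_{v\in V}e(v,t).$$
The starting time $s\ge0$ is arbitrary, and all our upper bounds are uniform in $s$.

## 3 Fitting the Window Posterior

Define the window
$$W=\{(u,\tau):u\in V,\ |u-v|\le L,\ \max(0,t-L)<\tau\le t\}.$$
Up to a constant, $J(f)$ is the expected log loss for predicting $X_t^v$ from $Y_W$. It can therefore be estimated from simulations, as in neural posterior estimation (Papamakarios and Murray, 2016; Ambrogioni et al., 2019). Such objectives are convex in $f$ when $f$ outputs the natural parameters of an exponential family (McNamara et al., 2024), so every stationary point is a global minimizer.

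Run $N$ independent simulations of the model, without resampling. Let $N_{w,x}$ count those with $Y_W=w$ and $X_t^v=x$, and let $N_w=\sum_xN_{w,x}$. Adding one pseudo-count to each pair and setting the gradient of the empirical objective to zero gives
$$\widehat Q_t^v(x)=\frac{N_{w,x}+1}{N_w+|\mathcal X|},\qquad w=\text{the observed value of }Y_W.\tag{2}$$
This filter is $L$-local, runs online, and evaluates no densities. Each time step costs $N$ simulator steps and $O(N|V|L(2L+1)^d)$ comparisons.

**Lemma 1.** *Let $\mathcal E_{L,N}:=|\mathcal X|\,|\mathcal Y|^{L(2L+1)^d}/(N+1)$. For all $v$ and $t$,*
$$\mathbb E\,\mathrm{KL}(\pi_t^v\|\widehat Q_t^v)\le I(X_t^v;Y_{1:t}\mid Y_W)+\mathcal E_{L,N}.$$

The proof is in Appendix A. It remains to bound the information lost by restricting to the window.

## 4 Locality of the Exact Filter

**Theorem 1.** *Let $d\in\{1,2\}$ and assume (C1)–(C2). There is a constant $C$, depending only on $r$ and $g$, such that for all $L\ge16$ and $N\ge1$,*
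$$\big\langle\mathbb E\,\mathrm{KL}(\pi_t^v\|\widehat Q_t^v)\big\rangle\le\mathcal E_{L,N}+\begin{cases}C\,L^{-1/8},&d=1,\\ C\,(\log\log L)^{-1/4},&d=2.\end{cases}$$

Any target accuracy is thus reached with $L$ and $N$ independent of $V$, time and the dynamics. Joint marginals on cubes of fixed size are covered by grouping sites, since tensor powers of $g$ also satisfy (C1)–(C2).

**Theorem 2.** *Let $d\ge1$, let $g$ satisfy (C1), and let $\nu$ be any distribution on $\mathcal Y$. Fix the hidden process, and let $\mathbb E_\lambda$ refer to the model with channel $g_\lambda=(1-\lambda)g+\lambda\nu$. There is a constant $C$, depending only on $d$, $r$ and $g$, such that for all $L\ge4$ and $N\ge1$,*
$$\int_0^{1/2}\big\langle\mathbb E_\lambda\mathrm{KL}(\pi_t^v\|\widehat Q_t^v)\big\rangle\,d\lambda\le CL^{-1/4}+\mathcal E_{L,N}.$$

We outline the argument, which is completed in Appendices B and C. Fix $\varphi:\mathcal Y\to[0,1]$. For each $(v,t)$, set
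$$\zeta=(g\varphi)(X_t^v),\qquad R(\mathcal A)=\mathbb E\big(\zeta-\mathbb E[\zeta\mid\mathcal A]\big)^2.$$
Let $\mathcal G$ and $\mathcal W$ be generated by $Y_{1:t}$ and by $Y_W$ respectively, in both cases *omitting* $Y_t^v$. We will bound
$$\Delta_\varphi:=R(\mathcal W)-R(\mathcal G)=\mathbb E\big(\mathbb E[\zeta\mid\mathcal G]-\mathbb E[\zeta\mid\mathcal W]\big)^2.$$

We compare both risks with that of an observer who loses a few current observations. Partition $V$ by a uniformly shifted grid of cubes of side $\ell$, and let $B$ be the part containing $v$. Draw $\theta$ uniformly from $[0,\delta]$. Delete from $\mathcal G$ each $Y_t^u$ with $u\in B\setminus\{v\}$, independently with probability $\theta$. Let $R_{\ell,\delta}$ be the resulting risk, averaged over these choices.

**Lemma 2.** *Assume (C3), and let $C_0=1+2rd(2r+1)^d$. For $1\le\ell\le L$ and $0<\delta\le1$,*
$$\langle R(\mathcal W)-R_{\ell,\delta}\rangle\le\frac{C_0\kappa}{2\ell\delta}.$$

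**Lemma 3.** *Assume (C2). For any pairs $(\ell_j,\delta_j)$, $1\le j\le m$, and all $(v,t)$,*
$$\frac1m\sum_jR_{\ell_j,\delta_j}-R(\mathcal G)\le\frac12\Big(\frac1{m^2}\sum_{i,j}\big[e^{c\delta_i\delta_j\min(\ell_i,\ell_j)^d}-1\big]\Big)^{1/2}.$$

Lemma 2 requires $\delta\gg1/\ell$. With one scale, Lemma 3 requires $\delta\ll\ell^{-d/2}$. Both are possible when $d=1$. When $d=2$, we choose the scale at random, and use the near-orthogonality of deletions at different scales.

Neither lemma needs finite alphabets, which gives the following extension (Appendix D).

**Corollary 1.** *Let $d\le2$, let $\mathcal X$ be compact metric and $\mathcal Y$ standard Borel, and assume (C2)–(C3). Suppose that $g(x,\cdot)$ has a $\nu$-density depending continuously on $x$ in $L^1(\nu)$, and that $\mu\mapsto\mu g$ is injective. Fix a continuous $F:\mathcal X\to[0,1]$ and $\epsilon>0$.*

*There are $L$, $N$ and a finite partition of $\mathcal Y$, depending only on $(F,\epsilon,g,r,\kappa)$, with the following property. Let $\widehat F_t^v$ be the average of $F(X_t^v)$ over the simulations whose quantized window matches the observed one, or zero if there are none. Then $\langle\mathbb E(\pi_t^vF-\widehat F_t^v)^2\rangle\le\epsilon$.*

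This covers, for example, states in $[0,1]$ with uniformly bounded transition densities, observed in Gaussian noise of any positive variance.

## 5 Failure of Locality in Three Dimensions

**Theorem 3.** *Let $d\ge3$ and $\mathcal X=\{0,1\}$. Let $g$ reveal its input with probability $\rho=2^{-10}$ and erase it otherwise. There are constants $r$ and $c_0>0$ with the following property. For every $L$, there are a cube $V$, time-homogeneous dynamics of range $r$, and a time $t_0$, such that every $L$-local filter satisfies*
$$\frac1{|V|}\sum_{v\in V}\mathbb E\,\|\pi_t^v-Q_t^v\|_{\mathrm{TV}}\ge c_0\qquad\text{for all }t>t_0.$$

This channel satisfies (C1)–(C2). By Pinsker's inequality the averaged KL error is at least $2c_0^2$, so the restriction to $d\le2$ in Theorem 1 is necessary.

The dynamics implement an encoder, shaped as a binary tree, that emits a new codeword at every time step. A subtree of height $k$ has volume of order $2^k$ and receives about $2^{0.6k}$ input bits. We tune its rate so that its own observations leave most of its output bits undetermined, while its input and observations together determine most of them. At the root, the observations from both halves determine the message, but those from one half do not.

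The exponent $0.6$ must meet two requirements. It exceeds $1/2$, so the tuning survives fluctuations in the erasures. It is below $2/3$, so the input wires fit through a face of a three-dimensional cube. Appendix E gives the proof.

## 6 Discussion

For identifiable noisy observations, localization beats the curse of dimensionality for all finite-range dynamics exactly when the lattice dimension is at most two. In higher dimensions it still does so at most noise levels.

These results have limits. The error is averaged over sites and over $L$ consecutive times. In the weakly interacting regime, Rebeschini and van Handel (2015a) obtain better rates, at each time, without (C1). Our sample size is independent of $|V|$ but impractically large: it is exponential in a power of $1/\epsilon$ for $d=1$ and triply exponential for $d=2$. We do not claim that these rates are optimal. Finally, Theorem 3 concerns locality and not computational hardness, since its models can be filtered by global Gaussian elimination.

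## Appendix A. Estimation Error

**Proof of Lemma 1.** Let $p_w=P(X_t^v\in\cdot\mid Y_W=w)$. Since $\widehat Q_t^v$ depends on the data only through $Y_W$,
$$\mathbb E\,\mathrm{KL}(\pi_t^v\|\widehat Q_t^v)=I(X_t^v;Y_{1:t}\mid Y_W)+\mathbb E\,\mathrm{KL}(p_{Y_W}\|\widehat Q_t^v).$$
We use the bound
$$\mathbb E\frac1{1+\mathrm{Bin}(n,p)}=\frac{1-(1-p)^{n+1}}{(n+1)p}\le\frac1{(n+1)p}.\tag{3}$$
Given $Y_W=w$ and $N_w=n$, Jensen's inequality and (3) give
$$\mathbb E\,\mathrm{KL}(p_w\|\widehat Q_t^v)\le\log\sum_xp_w(x)^2\,\mathbb E\frac{n+|\mathcal X|}{N_{w,x}+1}\le\log\frac{n+|\mathcal X|}{n+1}\le\frac{|\mathcal X|}{n+1}.$$
Apply (3) to $N_w$, multiply by $P(Y_W=w)$, and sum over the at most $|\mathcal Y|^{|W|}$ values of $w$. ∎

## Appendix B. Information Through the Boundary

For $B\subset V$, let $\partial B$ consist of the sites of $B$ within distance $r$ of $V\setminus B$, together with the sites of $V\setminus B$ within distance $r$ of $B$. For $s<t\le s+L$, put
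$$F_t=Y^B_{s+1:t-1},\qquad O_t=\big(Y_{1:s},\,Y^{V\setminus B}_{s+1:t}\big).$$

**Lemma 4.** *Under (C3), $\ \sum_{t=s+1}^{s+L}I(Y_t^B;O_t\mid F_t)\le\kappa(|B|+L|\partial B|)$.*

*Proof.* Let $P$ be the law of the model up to time $s+L$. Let $\mathrm{In}=(X,Y)^B_{s+1:s+L}$, and let $\mathrm{Out}$ consist of all other variables.

Define $P'$ by changing the transitions of $X^u_{s+1}$ for $u\in B$, and of $X_t^u$ for $u\in\partial B$ and $s<t\le s+L$. Under $P'$, each of these variables is drawn afresh from its marginal under $P$. This cuts every dependence between In and Out, so they are independent under $P'$.

By the chain rule, each changed transition contributes $I(X_t^u;X_{t-1})\le\kappa$ to $\mathrm{KL}(P\|P')$. Mutual information is at most the divergence from any product law. Hence
$$I(\mathrm{In};\mathrm{Out})\le\kappa(|B|+L|\partial B|).$$
Since $O_t$ is a function of Out, the sum in the lemma is at most $\sum_tI(Y_t^B;\mathrm{Out}\mid F_t)=I(Y^B_{s+1:s+L};\mathrm{Out})\le I(\mathrm{In};\mathrm{Out})$. ∎

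**Proof of Lemma 2.** Fix a part $B$ and a time $t$. For $v\in B$, let $A$ contain each site of $B\setminus\{v\}$ independently with probability $1-\theta$, and define
$$i_v(\theta)=\mathbb E_A\,I(Y_t^v;O_t\mid F_t,Y_t^A).$$
Give the sites of $B$ independent uniform labels in $[0,1]$, and apply the chain rule in decreasing order of labels. Averaging over the labels gives
$$I(Y_t^B;O_t\mid F_t)=\sum_{v\in B}\int_0^1i_v(\theta)\,d\theta\ge\sum_{v\in B}\int_0^\delta i_v(\theta)\,d\theta.\tag{4}$$

For fixed $A$, let $\mathcal A=\sigma(F_t,Y_t^A)$ and $\mathcal A'=\mathcal A\vee\sigma(O_t)$. Then $\mathcal A\subset\mathcal W$, and $\mathcal A'$ is exactly the information left after the deletions that define $R_{\ell,\delta}$. Given either $\sigma$-field, $\varphi(Y_t^v)$ and $\zeta$ have the same conditional mean. Pinsker's inequality therefore gives
$$R(\mathcal W)-R(\mathcal A')\le R(\mathcal A)-R(\mathcal A')\le\tfrac12I(Y_t^v;O_t\mid F_t,Y_t^A).$$
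Average over $A$, $\theta$ and the grid. By (4) and Lemma 4,
$$\langle R(\mathcal W)-R_{\ell,\delta}\rangle\le\frac\kappa{2\delta}\Big(\frac1L+\frac1{|V|}\mathbb E\sum_B|\partial B|\Big).$$
A site belongs to some $\partial B$ only if the grid cuts its ball of radius $r$, which has probability at most $2rd/\ell$. It belongs to at most $(2r+1)^d$ such sets. The bracket is thus at most $C_0/\ell$. ∎

## Appendix C. Removing the Deletions

**Proof of Lemma 3.** Let $\psi$ be a $[0,1]$-valued function of the observations that computes $\mathbb E[\zeta\mid\mathcal G]$. Choose $j$ uniformly and perform the deletions with parameters $(\ell_j,\delta_j)$. Replace each deleted observation by an independent draw from $\nu$, and call the result $\widetilde Y$.

For each deleted set, $\psi(\widetilde Y)$ is a randomized estimator based on the remaining data. Therefore
$$\frac1m\sum_jR_{\ell_j,\delta_j}\le\mathbb E(\zeta-\psi(\widetilde Y))^2.$$
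The law of $(X,\widetilde Y)$ has density
$$M=\mathbb E_{j,B,\theta}\prod_{u\in B\setminus\{v\}}(1+\theta h_u),\qquad h_u=\frac{d\nu}{dg(X_t^u,\cdot)}(Y_t^u)-1,$$
with respect to the law of $(X,Y)$. Given $X$, the $h_u$ are independent and centered, with variance at most $c$. Taking an independent copy $(i,B',\theta')$ of $(j,B,\theta)$, we obtain
$$\mathbb EM^2\le\mathbb E(1+c\theta\theta')^{|B\cap B'|}\le\frac1{m^2}\sum_{i,j}e^{c\delta_i\delta_j\min(\ell_i,\ell_j)^d}.$$
The loss lies in $[0,1]$. Its expectations under the two laws thus differ by at most $\frac12\mathbb E|M-1|\le\frac12(\mathbb EM^2-1)^{1/2}$. ∎

**Lemma 5.** *Under (C1), there is a constant $C$ depending only on $g$ such that*
$$I(X_t^v;Y_{1:t}\mid Y_W)\le C\Big(\sum_{y\in\mathcal Y}\Delta_{\mathbf 1_y}\Big)^{1/2}.$$

*Proof.* Let $\mu$ and $\mu'$ be the laws of $X_t^v$ given $\mathcal G$ and $\mathcal W$. Since $Y_t^v$ is independent of $\mathcal G$ given $X_t^v$,
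$$I(X_t^v;Y_{1:t}\mid Y_W)\le I(X_t^v,Y_t^v;\mathcal G\mid\mathcal W)=I(X_t^v;\mathcal G\mid\mathcal W)=\mathbb E\,\mathrm{KL}(\mu\|\mu').$$
If $Z\ge0$ has mean $a>0$ and variance $\sigma^2$, Jensen's inequality gives $\mathbb EZ\log(Z/a)\le a\log(1+\sigma^2/a^2)\le\sigma$. Apply this to each $\mu(x)$ conditionally on $\mathcal W$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{KL}(\mu\|\mu')\le\big(|\mathcal X|\,\mathbb E\|\mu-\mu'\|_2^2\big)^{1/2}.$$
Finally, (C1) gives
$$\mathbb E\|\mu-\mu'\|_2^2\le\gamma^{-2}\,\mathbb E\|\mu g-\mu'g\|_1^2\le\gamma^{-2}|\mathcal Y|\sum_y\Delta_{\mathbf 1_y}.\qquad∎$$

**Proof of Theorem 1.** For $d=1$, use Lemmas 2 and 3 with $m=1$, $\ell=L$ and $\delta=L^{-3/4}$:
$$\langle\Delta_\varphi\rangle\le\tfrac12C_0\kappa L^{-1/4}+\tfrac12\big(e^{c/\sqrt L}-1\big)^{1/2}=O(L^{-1/4}).\tag{5}$$

For $d=2$, let $m=\lfloor\frac12\log_2L\rfloor\ge2$ and $\beta=\sqrt{(\log m)/(2c)}$. For $1\le j\le m$, take $\ell_j=2^{m+j}\le L$ and $\delta_j=\beta/\ell_j\le1$. The exponent in Lemma 3 equals $c\beta^22^{-|i-j|}$. By convexity,
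$$e^{c\beta^22^{-|i-j|}}-1\le2^{-|i-j|}e^{c\beta^2}=2^{-|i-j|}\sqrt m.$$
Since $\sum_{i,j}2^{-|i-j|}\le3m$, Lemmas 2 and 3 give
$$\langle\Delta_\varphi\rangle\le\frac{C_0\kappa}{2\beta}+m^{-1/4}=O\big((\log\log L)^{-1/2}\big).\tag{6}$$
In both cases, Lemma 5, Jensen's inequality and Lemma 1 finish the proof. ∎

**Proof of Theorem 2.** Keep the target $\zeta=(g\varphi)(X_t^v)$, and write $R^\lambda$ for risks under the channel $g_\lambda$. Since $g_\lambda\varphi=(1-\lambda)g\varphi+\lambda\nu\varphi$, Lemma 2 holds for this target with an extra factor $(1-\lambda)^{-2}\le4$. Take $\ell=L$ and $\delta=L^{-1/2}$.

Filling the deleted observations with draws from $\nu$ raises the noise level at the affected sites to $\lambda+\theta(1-\lambda)\le\lambda+\delta$. Further independent replacements bring every observation to level exactly $\lambda+\delta$. The observer with deletions can therefore simulate the noisier model, so $R^\lambda_{L,\delta}\le R^{\lambda+\delta}(\mathcal G)$. Risks lie in $[0,1]$, and hence
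$$\int_0^{1/2}\langle\Delta^\lambda_\varphi\rangle\,d\lambda\le\frac{C_0\kappa}{L\delta}+\int_0^{1/2}\big\langle R^{\lambda+\delta}(\mathcal G)-R^\lambda(\mathcal G)\big\rangle\,d\lambda\le\frac{C_0\kappa}{L\delta}+\delta.$$
The right side is $O(L^{-1/2})$. The proof of Lemma 5 applies unchanged to these targets. Conclude by Jensen's inequality and Lemma 1. ∎

## Appendix D. Continuous State Spaces

**Proof of Corollary 1.** Bounds (5) and (6) use only (C2)–(C3). Write $g_y(x)$ for the observation density, and define
$$D(\mu,\mu')=\int\Big(|(\mu-\mu')(Fg_y)|+|(\mu-\mu')(g_y)|\Big)\,\nu(dy).$$
This function is bounded and weakly continuous, and it vanishes on the diagonal.

Fix $\eta=\epsilon/4$. At each point of the compact set $\{D\ge\eta\}$, injectivity supplies an indicator $\varphi$ with $(\mu-\mu')(g\varphi)\ne0$. Each $g\varphi$ is continuous. A finite subcover thus gives $\varphi_1,\dots,\varphi_n$ and $C$ such that, for all $\mu$ and $\mu'$,
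$$D(\mu,\mu')\le\eta+C\sum_i\big((\mu-\mu')(g\varphi_i)\big)^2.$$
Now let $\mu$ and $\mu'$ be the laws of $X_t^v$ given $\mathcal G$ and $\mathcal W$. Applying Bayes' formula to $Y_t^v$ gives
$$\mathbb E\big|\pi_t^vF-\mathbb E[F(X_t^v)\mid Y_W]\big|\le\mathbb ED(\mu,\mu')\le\eta+C\sum_i\Delta_{\varphi_i}.$$
By (5) or (6), the averaged squared difference is at most $2\eta$ once $L$ is large.

The densities $g(x,\cdot)$ form a compact subset of $L^1(\nu)$. Choose a finite partition, with $n'$ cells, such that each density is within $\eta/(L(2L+1)^d)$ of its cellwise average in $L^1(\nu)$. Redrawing every observation in $W$ from $\nu$ conditioned on its cell changes the law of $(X_t^v,Y_W)$ by at most $\eta$ in total variation. Quantization therefore raises the optimal squared risk by at most $\eta$.

Given $k\ge0$ matching simulations, the sample average has mean squared error at most $1/(k+1)$ about the conditional mean. By (3), it contributes at most $(n')^{|W|}/(N+1)$, which is at most $\eta$ for large $N$. The three errors are orthogonal, and their squares sum to at most $\epsilon$ on average. ∎

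## Appendix E. The Three-Dimensional Construction

It suffices to prove Theorem 3 for $d=3$. For larger $d$, place independent copies on parallel slices. All linear algebra below is over $\mathbb F_2$.

### E.1 Circuits as Dynamics

A *circuit* is a layered directed graph. Each node is either a *source*, holding an independent uniform bit, or a *gate*, holding the sum of its parents in the preceding layer.

Suppose the layers are numbered $0,\dots,t_0$, the nodes occupy distinct sites, and all edges have length at most $r$. At every time step, let each source draw a fresh bit and each gate add the previous values of its parents. Unused sites hold zero.

For $t>t_0$, the values $X^z_{t-t_0+\mathrm{layer}(z)}$ form one evaluation of the circuit, independent of all other hidden variables. Filtering a node of the last layer is therefore a static problem: the circuit is evaluated once, and each node is revealed independently with probability $\rho$.

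### E.2 Masking

Start with a *logical* circuit of fan-in and fan-out at most two. Give each node $z$ an integer $m_z\ge2$, such that $m_z\le m_p\le m_z+1$ for each parent $p$ of $z$.

Let $z^{(0)}$ be the logical value of $z$. Let $z^{(1)},\dots,z^{(m_z-1)}$ be independent uniform *auxiliary* bits, and put $z^{(m_z)}=0$. The *physical* circuit has three kinds of nodes:

- the **shares** $z^{(j)}+z^{(j+1)}$ for $0\le j<m_z$, in the layer of $z$;
- for each gate $z$, the **masks** $z^{(j)}+\sum_pp^{(j)}$ for $1\le j<m_z$, in the preceding layer;
- for each $z$ in the last logical layer, an **output** $z^{(0)}$, in one additional layer.

This is a circuit. The masks and the shares of logical sources are an invertible triangular transformation of the logical sources and auxiliary bits, so they are independent and uniform. Share $j$ of a gate is the sum of its masks $j$ and $j+1$, where present, and share $j$ of each parent. For $j=m_z-1$, one also adds share $m_z$ of any parent that has it. An output is the sum of the shares of its node.

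Fix the set of revealed nodes. Let $\mathcal N$ be the space of logical assignments $\xi$ that satisfy the gate equations and extend to auxiliary values making every revealed node zero. The posterior of the logical values is uniform on a coset of $\mathcal N$. Thus an output $x$ is determined if $\xi_x=0$ for all $\xi\in\mathcal N$, and is uniform otherwise.

Call two shares or masks adjacent if they contain a common auxiliary bit. Each contains at most three such bits, and each bit occurs in at most five of them, so degrees are at most 12. A *cluster* is a connected component of revealed shares and masks. Distinct clusters involve disjoint auxiliary bits.

A cluster is *harmless* unless it contains both a top share ($j=0$) and a bottom share ($j=m_z-1$). A harmless cluster imposes no constraint on $\xi$. If it has no top share, set its auxiliary bits to zero. If it has no bottom share, set each of its bits $z^{(j)}$ to $\xi_z$.

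A cluster that joins a top share to the bottom share of $z$ contains a share of every index from $0$ to $m_z-1$. It therefore has at least $m_z$ elements.

### E.3 The Tree and Its Layout

Let $k_0$ be a sufficiently large absolute constant, and let $K\ge k_0+2$. For $k\ge k_0$, put
$$w_k=\lceil2^{0.6k}\rceil,\qquad\Gamma_k=\lceil2^{0.32k}\rceil,\qquad\ell_k=\Gamma_k+\sum_{\substack{k_0\le i<k\\ i\equiv k\ (\mathrm{mod}\ 3)}}\ell_i.$$
Since $\ell_{k+3}\le2\ell_k+\Gamma_{k+3}$, we have $\ell_k=O(2^{k/3})$.

We define logical circuits $\mathsf T_k$. Each begins with a *tube* of $\ell_k$ layers, whose nodes have $m_z=k$.

- The circuit $\mathsf T_{k_0}$ has $w_{k_0}$ sources, called *inputs*, and copies them through its tube.
- For $k_0<k<K$, the tube starts with $w_k$ inputs $a$ and $n_k\le2w_k$ further sources $b$. It computes $H_k(a,b)\in\mathbb F_2^{2w_{k-1}}$ for a Toeplitz matrix $H_k$. The two halves of this vector are copied to the inputs of two copies of $\mathsf T_{k-1}$, and those inputs become gates.
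- The circuit $\mathsf T_K$ is built in the same way, but has no inputs $a$.

We choose $n_k$ and $H_k$ in Section E.4.

**Lemma 6.** *For any such choices, the physical circuit of $\mathsf T_k$ has at most $2^k$ nodes. That of $\mathsf T_K$ embeds in a cube of volume $O(2^K)$ in $\mathbb Z^3$, with at most one node per site and edge lengths bounded by an absolute constant. Outputs in different halves of $\mathsf T_K$ are at distance at least $\Gamma_{K-1}$.*

*Proof.* We use two published facts. Polynomials of degree below $n$ over $\mathbb F_2$ can be multiplied by a bilinear circuit of size $O(n\log n\log\log n)$ and depth $O(\log n)$ (Cantor and Kaltofen, 1991). Any permutation of an $n\times n$ grid can be performed in $3n$ rounds of disjoint swaps of adjacent cells (Alon et al., 1994).

*One tube.* A Toeplitz matrix–vector product is a segment of a polynomial product with one factor fixed. After inserting copy gates, $H_k$ thus has a layered circuit with fan-in and fan-out at most two, width $w_kk^{O(1)}$ and depth $k^{O(1)}$.

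Place each layer on a square grid of side $2^{0.3k}k^{O(1)}$. The edges between consecutive layers form two matchings, which we route by swaps on two copies of the data. In the same way, route the results to the cells where the children expect their inputs.

Next, place cell $(i,j)$ at $(ki,j)\in\mathbb Z^2$, and replace each round by $k$ copy steps of length at most one. For a logical node at $(x,y)$, put share and mask number $h$ at $(x+h,y)$. At the end of the tube, move each $(ki,j)$ left by unit steps to $((k-1)i,j)$, which is the spacing used by the children.

Each layer now has $O(1)$ physical nodes per point, and edges have bounded length. The number of layers and all planar coordinates are at most $2^{0.3k}k^{O(1)}=o(\Gamma_{k-1})$. Pad with copy layers to length $\ell_k$.

The tube has at most $\ell_k2^{0.6k}k^{O(1)}\le2^{0.95k}$ physical nodes. Hence $\mathsf T_k$ has at most $\sum_{j=k_0}^k2^{k-j}2^{0.95j}\le2^k$.

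*The tree.* Let $e_k$ cycle through the three coordinate vectors. A level-$k$ tube starts at a point $o$, and its axis runs for $\ell_k$ steps in direction $\pm e_k$. Its children start at the endpoint and run in directions $+e_{k-1}$ and $-e_{k-1}$. Map the planar point $(x,y)$ of layer $\tau$ to
$$o\pm\tau e_k+(x,y,-x-y).$$
This map is injective on each tube. Edges remain bounded, including at junctions, and the tube lies within distance $o(\Gamma_{k-1})$ of its axis.

Take the endpoint of a level-$k$ tube as the origin. Its axis has $e_{k-1}$-coordinate zero, and the axes in its two subtrees lie on opposite sides of zero. By the definition of $\ell_{k-1}$, the axes of its descendants of level at most $k-2$ have $e_{k-1}$-coordinate at least $\Gamma_{k-1}$ in absolute value.

Consequently, two tubes can meet only if they are siblings or parent and child, so each site holds $O(1)$ nodes. The same observation at the root separates the outputs of the two halves. The layout has diameter $O(2^{K/3})$. A constant dilation gives each node its own site, and the edges into outputs have length $O(k_0)$. ∎

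### E.4 Tuning the Code

Consider $\mathsf T_k$ on its own, for $k<K$, with each physical node revealed with probability $\rho$. Let $U$ be the projection of $\mathcal N$ onto the inputs, and let $D_k=\operatorname{codim}U$. Define $U^\circ$ and $D_k^\circ$ in the same way, but with all outputs hidden.

Revealing one more node changes either codimension by at most one. The Efron–Stein inequality and Lemma 6 give
$$\operatorname{Var}D_k\le2^k,\qquad\operatorname{Var}D_k^\circ\le2^k.\tag{7}$$

Call an output $x$ **pivotal** if there is a nonzero linear form $\alpha$ on $U$ such that $\xi_x=\alpha(\xi_{\mathrm{in}})$ for all $\xi\in\mathcal N$. Equivalently, $x$ is undetermined, but becomes determined if the inputs are disclosed.

Put $\eta_k=2^{-k/10}$, and take $k_0$ large enough that $\sum_{k\ge k_0}\eta_k\le\rho/1000$.

**Lemma 7.** *The $n_k$ and $H_k$ can be chosen so that, for $k_0\le k<K$ and a uniformly random output $x$ of $\mathsf T_k$,*
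$$|\mathbb ED_k-\rho w_k|\le\frac{\rho w_k}{100},\qquad\mathbb ED_k^\circ\le\frac{\rho w_k}{100},\qquad P(x\text{ is pivotal})\ge1-\rho-\sum_{j=k_0}^k\eta_j.$$

*Proof.* Call a share or mask *new* if it does not belong to either child circuit considered on its own. Let $G_k$ be the event that every cluster containing a new node has fewer than $k/2$ elements. In a graph of degree at most 12, at most $(12e)^n\le33^n$ connected sets of size $n$ contain a given node. For every $H_k$, therefore,
$$P(G_k^c)\le2^k(33\rho)^{k/2}\le2^{-k}.$$

On $G_k$, these clusters stay within tubes of levels $k$ and $k-1$, where $m_z\ge k-1$. They and their subclusters are harmless. Every other cluster is a cluster of one child. It follows that, on $G_k$,
$$\xi\in\mathcal N\iff\xi\text{ satisfies the gate equations and its restrictions lie in }\mathcal N^1\text{ and }\mathcal N^2.\tag{8}$$
Here superscripts refer to the children. Statement (8) remains true when any set of outputs is hidden.

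*Base case.* On $G_{k_0}$, the only constraints come from revealed outputs. Then $D_{k_0}$ equals their number, which is $\mathrm{Bin}(w_{k_0},\rho)$. Also $D^\circ_{k_0}=0$, and every unrevealed output is pivotal. The three claims follow.

*Inductive step.* Put
$$\omega=\rho w_{k-1},\qquad S=D^1+D^2,\qquad S^\circ=D^{\circ1}+D^{\circ2},\qquad n_k=\lfloor\mathbb ES-\rho w_k\rfloor.$$
We have $1.98\omega\le\mathbb ES\le2.02\omega$ and $1.5\omega\le\rho w_k\le1.52\omega$, so $0.45\omega\le n_k\le\omega$.

By (7) and Chebyshev's inequality, all four child codimensions are within $\omega/20$ of their means, except with probability $O(2^{-0.2k})$. When they are,
$$S-n_k,\qquad w_k+n_k-S-1,\qquad n_k-S^\circ\qquad\text{are all at least }0.3\omega.\tag{9}$$

If $x$ is pivotal in its child, with form $\alpha$, let $U'$ be the kernel of $\alpha$ in $U^1\times U^2$. Otherwise let $U'=U^1\times U^2$. In both cases $\operatorname{codim}U'\le S+1$. Consider three properties.

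1. The map $b\mapsto H_k(0,b)$ modulo $U^1\times U^2$ is injective.
2. The map $(a,b)\mapsto H_k(a,b)$ modulo $U'$ is surjective.
3. The map $b\mapsto H_k(0,b)$ modulo $U^{\circ1}\times U^{\circ2}$ is surjective.

For a uniformly random Toeplitz matrix $H_k$, both $H_kz$ and $H_k^\top y$ are uniform for any fixed nonzero $z$ and $y$. Take a union bound over nonzero vectors for injectivity, and over nonzero annihilating forms for surjectivity. By (9), each property fails with probability at most $2^{-0.3\omega}$.

So $G_k$ and properties 1–3 all hold with probability at least $1-\eta_k$, over $H_k$, $x$ and the revealed set. Fix an $H_k$ for which this remains true.

On this event we apply (8). By property 2, the pairs $(a,b)$ occurring in $\mathcal N$ form a space of dimension $w_k+n_k-S$. By property 1, its projection onto $a$ is injective. Hence $D_k=S-n_k$. Property 3 gives $D_k^\circ=0$.

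Suppose that $x$ was pivotal in its child. If $a=0$, property 1 forces $b=0$, and so $\xi_x=0$. Property 2 supplies a pair mapped into $(U^1\times U^2)\setminus U'$, and hence some $\xi\in\mathcal N$ with $\xi_x=1$. Thus $x$ remains pivotal, which proves the third claim.

Finally, $|D_k-(S-n_k)|\le3w_k$ and $D_k^\circ\le w_k$ always hold. Therefore $|\mathbb ED_k-\rho w_k|\le1+3\eta_kw_k$ and $\mathbb ED_k^\circ\le\eta_kw_k$, which proves the first two claims. ∎

### E.5 Proof of Theorem 3

Choose $K\ge k_0+2$ with $\Gamma_{K-1}>L$. Put $\omega=\rho w_{K-1}$ and $n_K=\lfloor1.5\omega\rfloor$. Let $x$ be a uniformly random output, and number the children so that $x$ lies in child 1.

By Lemma 7 and (7), except with probability $O(2^{-0.2K})$,
$$D^1+D^2\ge1.88\omega\ge n_K+0.3\omega,\qquad D^1+D^{\circ2}+1\le1.12\omega+1\le n_K-0.3\omega.$$
The same union bounds give a fixed $H_K$ such that, with probability at least $1-\rho-\sum_{k\le K}\eta_k\ge1/2$, all of the following hold:

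- $G_K$ occurs, and $x$ is pivotal in child 1, with form $\alpha$;
- $H_K$ is injective modulo $U^1\times U^2$;
- $H_K$ is surjective modulo $(\ker\alpha)\times U^{\circ2}$.

On this event, (8) and injectivity show that the full observations determine $x$, so $\pi_t^x=\delta_{X_t^x}$. If the outputs of child 2 are hidden, (8) and surjectivity show that $x$ is uniform.

The outputs of child 2 appear at time $t$, at distance greater than $L$ from $x$. An $L$-local filter at $x$ does not see them. Condition on the full erasure pattern, which is independent of the hidden process, and on everything that this filter uses. On the event above, $X_t^x$ is still uniform. The conditional expectation of
$$\|\pi_t^x-Q_t^x\|_{\mathrm{TV}}=1-Q_t^x(X_t^x)$$
is therefore $1/2$, and the expected error averaged over outputs is at least $1/4$.

There are $2^{K-k_0}w_{k_0}$ outputs, and $|V|=O(2^K)$ by Lemma 6. The outputs thus occupy a fraction of $V$ bounded below independently of $L$, which gives the constant $c_0$. ∎
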